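# Unbiased Variance Estimation for the Volume Under the Ordered k-Class ROC Surface: A Faster Algorithm and a Matching Arithmetic-Circuit Lower Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The volume under the ROC surface (VUS) is the probability that observations from $k$ ordered classes appear in strictly increasing order. Liu, Xu, Sun and Zhang computed the unbiased estimator of the variance of the sample VUS in $\mathcal O(N\log N)$ time for three classes and $N$ observations. For general $k$, their bound grows exponentially with $k$. We compute the same estimator exactly, for every $k$, with $\mathcal O(N\log N+Nk^{\omega-2+\varepsilon})$ unit-cost arithmetic operations, where $\omega\le 9/4$ is the exponent of matrix multiplication. An elementary version needs $\mathcal O(N\log N+kN)$ operations. The exponent $\omega-2$ is optimal in the worst case among arithmetic circuits whose inputs are the multiplicities of the sorted values. For data without ties we prove a conditional counterpart: a smaller exponent for the underlying count modulo primes would allow triangles in $n$-vertex graphs to be counted in time $n^{\omega-\Omega(1)}$.

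**INDEX TERMS** Receiver operating characteristic (ROC), volume under the ROC surface (VUS), unbiased variance estimation, nested dissection, matrix multiplication.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $k$, $n_c$, $N$ | Number of classes, size of class $c$, total sample size |
| $\theta$, $\hat\theta$ | Population VUS and sample VUS |
| $\hat\sigma^2$ | Unbiased estimator of the variance $\mathbb V(\hat\theta)$ |
| $\Pi$, $\Pi'$ | $\prod_c n_c$ and $\prod_c(n_c-1)$ |
| $S$, $D$ | Numbers of chains and of ordered pairs of disjoint chains |
| $M$ | Number of distinct (class, value) pairs, $k\le M\le N$ |
| $\mu$ | $\min\{k,\sqrt M\}$ |
| $\omega$ | Exponent of matrix multiplication in characteristic zero |
| $e_i$, $E_c$ | Unit vector (indexed from 0) and the matrix $e_ce_{c-1}^{\mathsf T}$ |

## I. INTRODUCTION

Many diagnostic and scoring problems have more than two ordered outcomes, such as stages of a disease or grades of credit loss. The VUS summarizes how well a single measurement separates such classes [2]–[4]. A confidence interval for it requires a variance estimate, and the variance is much harder to compute than the VUS itself.

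Variance formulas were given by Dreiseitl *et al.* [3] and by Nakas and Yiannoutsos [4]. For $k$ classes they have $2^k-1$ terms. Waegeman *et al.* [5] gave an $\mathcal O(2^kN^2)$ algorithm, on which the package [6] is based, but their estimator is biased in finite samples [1]. Liu *et al.* [1] computed the unbiased estimator for three classes in $\mathcal O(N\log N)$ time with nine dynamic programs. For general $k$ they state the bound $\mathcal O(N\log N+\lambda(k)N)$ with $\lambda(k)$ exponential, and they leave open the value of $k$ at which the method of [5] becomes faster.

Later work covers discrete measurements for three classes [7], multi-class software [8], a graph-based computation of the VUS [9], and the asymptotic variance of a related index [10]. For two classes there is a rank formula for the unbiased estimator [11], and for general multi-sample U-statistics it has been approximated by resampling [12]. We know of no earlier algorithm for the exact unbiased estimator with a proven bound polynomial in both $N$ and $k$.

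In this paper we determine how the arithmetic cost depends on $k$.

1. One dynamic program gives $\lambda(k)=\mathcal O(k)$ (Theorem 2).
2. A divide-and-conquer version gives $\lambda(k)=\mathcal O(k^{\omega-2+\varepsilon})$ for every $\varepsilon>0$ (Theorem 3). Since $\omega\le9/4$ [13], [14], this is $\mathcal O(k^{1/4+\varepsilon})$.
3. The exponent $\omega-2$ cannot be lowered by arithmetic circuits that act on the multiplicities of the sorted values (Theorem 4). The method of [1] and both of ours are of this kind. Theorem 5 gives a conditional version for data without ties.

Table 1 compares the bounds. As in [1], each arithmetic operation has unit cost. For fixed $k$ the order $N\log N$ is unchanged.

**TABLE 1.** Cost of estimating $\mathbb V(\hat\theta)$ for $k$ classes.

| Method | Unbiased | Operations |
|---|---|---|
| Waegeman *et al.* [5] | asymptotically | $\mathcal O(2^kN^2)$ |
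| Liu *et al.* [1] | yes | $\mathcal O(N\log N+\lambda(k)N)$, $\lambda$ exponential |
| Theorem 2 | yes | $\mathcal O(N\log N+kN)$ |
| Theorem 3 | yes | $\mathcal O(N\log N+k^{1/4+\varepsilon}N)$ |

Several of our tools are classical. Theorem 1 is a known identity for U-statistics (see [12]). Advancing two paths together through an acyclic graph goes back to Perl and Shiloach [15], and nested dissection to George [16] and Lipton, Rose and Tarjan [17]. The lower bound uses commutators in the manner of Ben-Or and Cleve [18], a Taylor expansion argument in the manner of Baur and Strassen [19], and Schönhage's asymptotic sum inequality [20].

Section II recalls the ROC surface, and Section III defines the estimator. Section IV develops the algorithms, and Section V proves the lower bounds. Section VI discusses the scope of the results, and Section VII concludes.

## II. ORDERED k-CLASS ROC SURFACE

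Let $k\ge2$. We observe $k$ independent samples. The $c$th consists of $n_c\ge2$ i.i.d. copies of a real random variable $X_c$, and $X_1,\dots,X_k$ are taken to be independent.

Thresholds $-\infty=t_0<t_1<\dots<t_k=+\infty$ define a classifier that assigns a value in $(t_{c-1},t_c]$ to class $c$. Its rates of correct classification are
$$P_c=\mathbb P(t_{c-1}<X_c\le t_c),\qquad c=1,\dots,k.$$
As the thresholds vary, $(P_1,\dots,P_k)$ traces out the ROC surface.

## III. VOLUME UNDER THE SURFACE

### A. DEFINITION OF VUS

For continuous distributions, the volume under this surface is [2], [4]
$$\theta=\mathbb P(X_1<X_2<\dots<X_k).\tag{1}$$
We take (1) as the definition for arbitrary distributions, so ties are allowed but receive no credit.

A *tuple* consists of one observation from each class. It is a *chain* if its values increase strictly with the class. If $S$ is the number of chains, the sample VUS is $\hat\theta=S/\Pi$, and $\mathbb E(\hat\theta)=\theta$.

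### B. VARIANCE OF THE SAMPLE VUS

For $J\subseteq[k]=\{1,\dots,k\}$, put $n'_J=\prod_{c\in J}(n_c-1)$. There are $\Pi n'_J$ ordered pairs of tuples that use different observations exactly in the classes of $J$. Let $q_J$ be the probability that both tuples of such a pair are chains. Then $q_\emptyset=\theta$, $q_{[k]}=\theta^2$, and [4]
$$\mathbb V(\hat\theta)=\frac1\Pi\sum_{J\subsetneq[k]}n'_J\,(q_J-\theta^2).$$

### C. UNBIASED ESTIMATOR OF THE VARIANCE

Let $\hat q_J$ be the fraction of these $\Pi n'_J$ pairs in which both tuples are chains. The estimator of [1] is
$$\hat\sigma^2=\frac1{\Pi'}\sum_{J\subsetneq[k]}n'_J\,(\hat q_J-\hat\theta^2).\tag{2}$$
For $k=3$ this is Eq. (14) of [1]. For general $k$ it is Eq. (54) there, with the sums taken over sets of classes and the misprint $\hat q_i-\hat\theta$ read as $\hat q_i-\hat\theta^2$.

**Theorem 1.** *Let $D$ be the number of ordered pairs of chains with no observation in common. Then*
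$$\hat\sigma^2=\frac{S^2}{\Pi^2}-\frac{D}{\Pi\,\Pi'},\tag{3}$$
*and $\mathbb E(\hat\sigma^2)=\mathbb V(\hat\theta)$.*

*Proof:* Summing over all $J\subseteq[k]$, we have $\sum_Jn'_J=\Pi$ and $S^2=\Pi\sum_Jn'_J\hat q_J$. Hence $\sum_{J\subseteq[k]}n'_J(\hat q_J-\hat\theta^2)=0$. The term omitted from (2) is $\Pi'(\hat q_{[k]}-\hat\theta^2)$, so $\hat\sigma^2=\hat\theta^2-\hat q_{[k]}$, which is (3). Disjoint tuples are independent, so $\mathbb E(\hat q_{[k]})=\theta^2$. □

It remains to compute $S$ and $D$.

## IV. EFFICIENT ALGORITHM

### A. A SINGLE DYNAMIC PROGRAM

A *cell* is a maximal group of observations with the same class and the same value. Sort the $M$ cells by increasing value, and sort cells of equal value by decreasing class. This takes $\mathcal O(N\log N)$ time. A cell of class $c$ then precedes a cell of class $c+1$ exactly when its value is strictly smaller.

Let $c_p$ be the class of the $p$th cell and $w_p$ its size. We call $(c_1,\dots,c_M)$ the *pattern* and $w_1,\dots,w_M$ the *weights*.

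For matrices $Z$ indexed by $0,\dots,k$, define the linear maps
$$\Phi_c(a,\delta):\ Z\longmapsto (I+aE_c)\,Z\,(I+aE_c)^{\mathsf T}+\delta\,E_cZE_c^{\mathsf T}.\tag{4}$$
Since $E_c^2=0$,
$$\Phi_c(a,\delta)\circ\Phi_c(a',\delta')=\Phi_c(a+a',\delta+\delta').\tag{5}$$

**Theorem 2.** *Put $Z_0=e_0e_0^{\mathsf T}$ and $Z_p=\Phi_{c_p}(w_p,-w_p)Z_{p-1}$. Then $S=Z_M(0,k)$ and $D=Z_M(k,k)$. Consequently $\hat\theta$ and $\hat\sigma^2$ can be computed with $\mathcal O(N\log N+kM)$ operations.*

*Proof:* An *$i$-chain* is a strictly increasing selection of one observation from each of the classes $1,\dots,i$. The 0-chain is empty. We show by induction that $Z_p(i,j)$ counts the ordered pairs of an $i$-chain and a $j$-chain that are disjoint and lie in the first $p$ cells. This holds for $p=0$.

Write $c=c_p$, $w=w_p$ and $Z=Z_{p-1}$. Within the first $p$ cells, an observation of cell $p$ can occur only as the last member of a $c$-chain, and it extends every $(c-1)$-chain. Cell $p$ is used by neither chain, by the first only, by the second only, or by both. These four cases contribute
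$$Z+wE_cZ+wZE_c^{\mathsf T}+w(w-1)E_cZE_c^{\mathsf T}=\Phi_c(w,-w)Z,$$
which completes the induction.

The matrices are symmetric. With old values on the right, the update is
$$\begin{aligned}Z(c,c)&\leftarrow Z(c,c)+2wZ(c-1,c)+w(w-1)Z(c-1,c-1),\\ Z(c,j)=Z(j,c)&\leftarrow Z(c,j)+wZ(c-1,j)\qquad(j\ne c).\end{aligned}\tag{6}$$
It costs $\mathcal O(k)$ operations per cell. Formula (3) finishes the computation. □

For example, the pattern $(1,2,3,2,3)$ with weights $(2,1,1,1,1)$ gives $S=6$, $D=4$ and $\hat\sigma^2=36/64-4/8=1/16$.

### B. FASTER COMPUTATION BY NESTED DISSECTION

Recall that $\omega$ is the infimum of the numbers $\tau$ such that two $n\times n$ matrices can be multiplied with $\mathcal O(n^\tau)$ operations. It is the same over $\mathbb Q$ and over $\mathbb C$ [21, Ch. 15].

**Theorem 3.** *For every $\varepsilon>0$, the estimators $\hat\theta$ and $\hat\sigma^2$ can be computed exactly from the pattern and the weights with*
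$$\mathcal O\big(M\mu^{\omega-2+\varepsilon}\big),\qquad \mu=\min\{k,\sqrt M\},$$
*operations. The implied constant depends only on $\varepsilon$. Including the sort, the cost is $\mathcal O(N\log N+Nk^{\omega-2+\varepsilon})$.*

The idea is that two chains affect each other only where they use the same cell. We cut the data into pieces with small boundaries. Pairs with only one member in a piece are then handled by ordinary matrix products.

**The network.** For each cell $p$, create a vertex $p^-$ on level $c_p-1$ and a vertex $p^+$ on level $c_p$. Join them by a directed edge $p^-\to p^+$, called a *rung*. Order all vertices as $1^-,1^+,2^-,2^+,\dots$. On each level, join each vertex to the next one by a directed *rail*. Add an input rail entering the first vertex of level 0 and an output rail leaving the last vertex of level $k$.

Paths from the input to the output correspond bijectively to sequences of cells $p_1<\dots<p_k$ of classes $1,\dots,k$.

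For a vertex set $R$, let $\operatorname{in}(R)$ and $\operatorname{out}(R)$ be the sets of edges entering and leaving $R$. These are its *boundary edges*, and $\ell(R)$ is their total number. A *route* through $R$ is a path that starts with an edge of $\operatorname{in}(R)$, ends with an edge of $\operatorname{out}(R)$, and has all intermediate vertices in $R$.

Only rungs with $p^+\in R$ contribute to weights in $R$. The weight of a route is the product of $w_p$ over the contributing rungs it uses. The weight of an ordered pair of routes has a factor $w_p$ for each contributing rung used by exactly one of them, and a factor $w_p(w_p-1)$ for each used by both.

Let $T_R(f,e)$ be the total weight of the routes from $e$ to $f$. For a square matrix $Z$ indexed by $\operatorname{in}(R)$, define a matrix indexed by $\operatorname{out}(R)$ by
$$\Psi_R(Z)(f,f')=\sum_{e,e'}Z(e,e')\sum_{\pi:e\to f,\ \pi':e'\to f'}\operatorname{weight}(\pi,\pi').$$
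When $R$ is the whole network, $T_R=S$ and $\Psi_R(1)=D$.

A *split* of $R$ is a partition into nonempty sets $R_1,R_2$ with no edge from $R_2$ to $R_1$. Its *cut* is the set of edges from $R_1$ to $R_2$. Fix $\tau\in(\omega,3]$.

**Lemma 1.** *Given a split of $R$ and a matrix $Z$, the pair $(T_R,\Psi_R(Z))$ can be computed with one such computation for $R_1$, one for $R_2$, and $\mathcal O((\ell(R_1)+\ell(R_2))^\tau)$ further operations.*

*Proof:* Put $F=\operatorname{in}(R)\cap\operatorname{in}(R_2)$ and $G=\operatorname{out}(R)\cap\operatorname{out}(R_1)$. Then
$$\operatorname{in}(R)=\operatorname{in}(R_1)\sqcup F,\qquad \operatorname{out}(R_1)\sqcup F=\operatorname{in}(R_2)\sqcup G,\qquad \operatorname{out}(R)=\operatorname{out}(R_2)\sqcup G.$$
Extend $\Psi_{R_1}$ to matrices indexed by $\operatorname{in}(R_1)\sqcup F$ by
$$\widetilde\Psi_{R_1}\begin{pmatrix}Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{pmatrix}=\begin{pmatrix}\Psi_{R_1}(Z_{11})&T_{R_1}Z_{12}\\Z_{21}T_{R_1}^{\mathsf T}&Z_{22}\end{pmatrix}.\tag{7}$$
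The four blocks describe pairs in which both routes, only the first, only the second, or neither pass through $R_1$. Define $\widetilde\Psi_{R_2}$ in the same way on $\operatorname{in}(R_2)\sqcup G$.

A route through $R$ decomposes uniquely into a part in $R_1$ followed by a part in $R_2$, one of which may be absent. Each contributing rung contributes to exactly one of $R_1,R_2$, so the weights factor. Therefore
$$T_R=(T_{R_2}\oplus I_G)(T_{R_1}\oplus I_F),\qquad \Psi_R=\widetilde\Psi_{R_2}\circ\widetilde\Psi_{R_1}.$$
Evaluating these requires one call for each part and a bounded number of matrix products, with all dimensions at most $\ell(R_1)+\ell(R_2)$. □

The *height* $h(R)$ is one plus the difference between the highest and lowest levels occupied by $R$.

**Lemma 2.** *Every set $R$ of $\nu\ge2$ vertices has a split whose cut has at most $4\sqrt\nu$ edges and for which $|R_i|\,h(R_i)\le\frac34\nu\,h(R)$, $i=1,2$.*

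*Proof:* Write $h=h(R)$. If $h\le3\sqrt\nu$, let $R_1$ consist of the first $\lceil\nu/2\rceil$ vertices of $R$. Both parts have at most $2\nu/3$ vertices. Every cut edge spans the gap after the last vertex of $R_1$ in the vertex order. At most one rail per level and at most one rung span this gap. The cut thus has at most $h+1\le4\sqrt\nu$ edges.

If $h>3\sqrt\nu$, then $h\ge5$. For an integer $j\in[h/4,3h/4]$, let $R_1$ contain the vertices on the lowest $j$ of the $h$ levels. Both parts are nonempty and have height at most $3h/4$, and only rungs are cut. There are at least $h/4$ choices of $j$. Each of the at most $\nu/2$ rungs inside $R$ is cut by at most one choice. Some choice therefore cuts at most $2\nu/h\le\sqrt\nu$ rungs. □

*Proof of Theorem 3:* Divide the sorted cells into consecutive blocks of $k^2$ cells, the last possibly shorter.

If $M\le k^2$, there is one block. It has $2\mu^2$ vertices and two boundary edges.

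If $M>k^2$, then $\mu=k$ and there are at most $2M/\mu^2$ blocks. Any union of consecutive blocks has at most $2(k+1)$ boundary edges, all of them rails. Splitting off the blocks one at a time by Lemma 1 costs $\mathcal O(\mu^\tau)$ per block.

In both cases there are $\mathcal O(M/\mu^2)$ blocks $\mathcal B$, each with $|\mathcal B|\le2\mu^2$ and $\ell(\mathcal B)=\mathcal O(\mu)$.

Split each block recursively by Lemma 2, down to single vertices. A single vertex has at most four edges and costs $\mathcal O(1)$. Since $k\le\mu^2$, we have $|\mathcal B|\,h(\mathcal B)\le2\mu^2(\mu^2+1)$. The recursion tree therefore has $d=\mathcal O(\log 2\mu)$ layers. By Lemma 1, the block costs $\mathcal O(\sum_R\ell(R)^\tau)$, where $R$ runs over the nodes of the tree.

Let $\mathcal K$ be the family consisting of the boundary of $\mathcal B$ and all cuts in the tree. The nodes in one layer are disjoint, so
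$$\sum_{K\in\mathcal K}|K|^2\le\ell(\mathcal B)^2+16d\,|\mathcal B|=\mathcal O(d\mu^2).$$
Let $\ell_K(R)$ be the number of boundary edges of $R$ that lie in $K$. Every boundary edge of $R$ lies in the boundary of $\mathcal B$ or in the cut of a proper ancestor of $R$. Hence at most $d$ of the numbers $\ell_K(R)$ are nonzero, and
$$\ell(R)=\mathcal O(d\mu),\qquad \ell(R)^2\le d\sum_K\ell_K(R)^2.$$
An edge is a boundary edge of at most two nodes in each layer, so $\sum_R\ell_K(R)\le2d|K|$. Also $\ell_K(R)\le|K|$. It follows that
$$\sum_R\ell(R)^2\le2d^2\sum_K|K|^2=\mathcal O(d^3\mu^2),\qquad \sum_R\ell(R)^\tau=\mathcal O(d^4\mu^\tau).$$
The split of a node can be found by sorting its vertices, which costs $\mathcal O(d^2\mu^2)$ for the whole block.

The total cost is $\mathcal O(M\mu^{\tau-2}\log^42\mu)$. Take $\tau\le\omega+\varepsilon/2$ and apply (3). □

## V. LOWER BOUNDS

Fix a pattern and regard its weights as variables. By Theorem 2, $S$ and $D$ are polynomials in the weights with integer coefficients. With $n_c=\sum_{p:c_p=c}w_p$, formula (3) makes $\hat\sigma^2$ a rational function.

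An *arithmetic circuit* is a sequence of gates. Each gate applies $+$, $-$, $\times$ or $\div$ to two operands, which may be weights, complex constants or earlier gates. The circuit may depend on the pattern in any way. If it is correct for all sufficiently large integer weights, it computes $\hat\sigma^2$ as a rational function. We may therefore substitute negative and fractional weights in the analysis.

### A. EMBEDDING MATRIX PRODUCTS IN THE PAIR COUNT

A cell performs only the special map $\Phi_c(w,-w)$. We first show that doubling the number of classes makes every map (4) available.

A *program* on levels $0,\dots,h$ is a sequence of maps $\Phi_c(a,\delta)$ with $1\le c\le h$, in which every such $c$ occurs. Its *value* is the $(h,h)$ entry of the image of $e_0e_0^{\mathsf T}$.

**Lemma 3.** *The value of a program of length $L$ equals $D$ for a pattern with $2h$ classes and $16L$ cells. The pattern depends only on the sequence of indices $c$. The cells that replace $\Phi_c(a,\delta)$ have weights among $\pm1$, $\pm a/2$ and $\pm(a-\delta)/2$, and the weights of each class sum to zero.*

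*Proof:* Write $[i,j]=e_ie_j^{\mathsf T}$ for $0\le i,j\le2h$. Call $(i,j)$ *idle* if $\min(i,j)$ is odd and $\max(i,j)$ is even. Let $\mathcal G$ be the span of the matrices $[i,j]$ with $(i,j)$ idle.

Let $\Gamma_c(x,y)$ be the map performed by four consecutive cells of classes $2c-1,2c,2c-1,2c$ with weights $x,y,-x,-y$. We claim that it maps $\mathcal G$ into itself and that, modulo $\mathcal G$, it acts on the matrices $[2i,2j]$ as
$$\Phi_c\big(xy,\ xy(y-x+1)\big)\tag{8}$$
acts on the matrices $[i,j]$.

Suppose first that $j\notin\{2c-2,2c-1\}$. On matrices supported in column $j$, all terms of (4) with a right factor $E_{2c-1}^{\mathsf T}$ or $E_{2c}^{\mathsf T}$ vanish. So $\Gamma_c(x,y)$ multiplies $[i,j]$ on the left by
$$(I-yE_{2c})(I-xE_{2c-1})(I+yE_{2c})(I+xE_{2c-1})=I+xy\,e_{2c}e_{2c-2}^{\mathsf T}.$$
The case $i\notin\{2c-2,2c-1\}$ is symmetric. In both cases the only new term raises an index $2c-2$ to $2c$, with coefficient $xy$. This agrees with (8) when both indices are even. It also preserves idleness, because the even index of an idle pair is the larger one.

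Among even pairs and idle pairs, only $(2c-2,2c-2)$ remains. Rename the levels $2c-2,2c-1,2c$ as $0,1,2$. Starting from $[0,0]$, the entry $Z(0,0)$ stays equal to 1, and (6) gives the following values.

| After cell | $Z(0,1)$ | $Z(1,1)$ | $Z(0,2)$ | $Z(1,2)$ | $Z(2,2)$ |
|---|---|---|---|---|---|
| 1 | $x$ | $x(x-1)$ | $0$ | $0$ | $0$ |
| 2 | $x$ | $x(x-1)$ | $xy$ | $xy(x-1)$ | $xy(x-1)(y-1)$ |
| 3 | $0$ | $0$ | $xy$ | $-xy$ | $xy(x-1)(y-1)$ |
| 4 | $0$ | $0$ | $xy$ | $-xy$ | $x^2y^2+xy(y-x+1)$ |

The pairs $(1,2)$ and $(2,1)$ are idle, so the last row proves the claim.

Now put $\alpha=a/2$ and $\beta=(a-\delta)/2$. Use (8) with $(x,y)$ equal to $(1,\alpha)$, $(-1,-\alpha)$, $(1,\beta)$ and $(-1,\beta)$. The four parameter pairs are
$$(\alpha,\alpha^2),\qquad(\alpha,2\alpha-\alpha^2),\qquad(\beta,\beta^2),\qquad(-\beta,-\beta^2-2\beta).$$
Their sum is $(a,\delta)$. By (5), these 16 cells simulate $\Phi_c(a,\delta)$ modulo $\mathcal G$. Every matrix in $\mathcal G$ has $(2h,2h)$ entry zero, so the lemma follows from Theorem 2. □

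**Lemma 4.** *Every unit lower triangular matrix $T$, indexed by $0,\dots,h-1$, is a product of $\mathcal O(h^2)$ factors $I+aE_c$ with $1\le c\le h-1$. The sequence of indices depends only on $h$. Each $a$ is $\pm1$ or, up to sign, an entry of $T$ in a prescribed position.*

*Proof:* Let $u_j$ be the part of column $j$ below the diagonal. Then $T$ is the product of the matrices $I+u_je_j^{\mathsf T}$, taken from left to right in increasing order of $j$.

Fix $j$ and write $u_j=T(j+1,j)e_{j+1}+u$, where $u$ is supported on indices at least $j+2$. Then
$$I+u_je_j^{\mathsf T}=(I+T(j+1,j)E_{j+1})(I+ue_j^{\mathsf T}).$$
Put $f=\sum_{r>j}e_r$ and
$$V=(I+E_{h-1})\cdots(I+E_{j+2}),\qquad W=(I+u(j+2)E_{j+2})\cdots(I+u(h-1)E_{h-1}).$$
Since $E_rE_{r'}=0$ for $r<r'$, we have $W=I+\sum_ru(r)E_r$. Thus $Ve_{j+1}=f$, $Wf=f+u$ and $e_j^{\mathsf T}V=e_j^{\mathsf T}W=e_j^{\mathsf T}$. Consequently
$$H:=V(I+E_{j+1})V^{-1}=I+fe_j^{\mathsf T},\qquad WHW^{-1}H^{-1}=I+ue_j^{\mathsf T}.$$
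A product of such factors is inverted by reversing it and negating its parameters. Each column therefore needs $\mathcal O(h)$ factors. □

Write $\|A\|^2$ for the sum of the squares of the entries of $A$.

**Lemma 5.** *There is a constant $C_0\ge2$ with the following property. For all $m,n\ge1$, there is a pattern with $6n$ classes and at most $C_0mn^2$ cells, together with an affine substitution of the entries of $n\times n$ matrices $A_r,B_r,C_r$ $(1\le r\le m)$ for its weights, under which every $n_c$ is zero and*
$$D=\sum_{r=1}^m\Big(3n+\|A_r\|^2+\|B_r\|^2+\|A_rB_r+C_r\|^2\Big).\tag{9}$$
*Each weight is $0$, $\pm1$, $\pm\frac12$, or $\pm\frac12$ times a matrix entry. The pattern and the substitution can be written down in $\mathcal O(mn^2)$ time.*

*Proof:* We build a program with $h=3n$. The map $Q_c(\delta)=\Phi_c(0,\delta)$ adds $\delta Z(c-1,c-1)$ to $Z(c,c)$ and changes nothing else. Applying $Q_1(1),\dots,Q_{h-1}(1)$ to $e_0e_0^{\mathsf T}$ gives $\operatorname{diag}(I_h,0)$.

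Round $r$ starts from $\operatorname{diag}(I_h,z)$ and uses
$$T=\begin{pmatrix}I&0&0\\0&I&0\\C_r&A_r&I\end{pmatrix}\begin{pmatrix}I&0&0\\B_r&I&0\\0&0&I\end{pmatrix}=\begin{pmatrix}I&0&0\\B_r&I&0\\A_rB_r+C_r&A_r&I\end{pmatrix}.$$
It has three steps.

1. Apply Lemma 4 to each of the two factors of $T$. This gives $\mathcal O(n^2)$ maps $\Phi_c(a,0)$ that produce $\operatorname{diag}(TT^{\mathsf T},z)$.
2. Apply $Q_1(1),\dots,Q_h(1)$ and then $Q_{h-1}(-1),\dots,Q_1(-1)$. The first pass replaces the diagonal by its partial sums, and the second restores its first $h$ entries. The net effect is to add $\operatorname{tr}(TT^{\mathsf T})=\|T\|^2$ to $z$.
3. Apply the inverses of the maps in step 1, in reverse order. The result is $\operatorname{diag}(I_h,z+\|T\|^2)$.

The quantity $\|T\|^2$ is the $r$th summand of (9). Lemma 3 converts the program into the required pattern. □

### B. OPTIMALITY AMONG ARITHMETIC CIRCUITS

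The *rank* of a trilinear form in three groups of variables is the least number of products of three linear forms, one in each group, whose sum is the form. We use the following case of Schönhage's inequality [20], [21, Chs. 15 and 20]:

> If $n\ge2$ and $\sum_{r=1}^m\operatorname{tr}(A_rB_rC_r^{\mathsf T})$, with independent $n\times n$ matrices of variables, is a limit of complex trilinear forms of rank at most $\rho$, then $mn^\omega\le\rho$.

**Lemma 6.** *Suppose a circuit with $s$ gates computes $f$, and no division by zero occurs at the point $w^0$. Then the cubic part of the Taylor expansion of $f$ at $w^0$ is a sum of at most $3s$ products of three linear forms.*

*Proof:* Let $g_i$ denote the degree-$i$ part of the expansion of $g$. Let $\mathcal P$ contain the products $u_1^2$, $u_1v_1$ and $v_1^2$ for every gate with operands $u,v$. Then $|\mathcal P|\le3s$.

For such a gate $g$, the part $g_2$ is a linear combination of $u_2$, $v_2$ and these three products. The part $g_3$ is a linear combination of $u_3$, $v_3$, the products of one of $u_1,v_1$ with one of $u_2,v_2$, and the cubic monomials in $u_1,v_1$.

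Inputs and constants have no parts of degree two or three. By induction, every $g_2$ lies in the span of $\mathcal P$, and every $g_3$ has the form $\sum_{P\in\mathcal P}P\,l_P$ with linear forms $l_P$. □

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that, for all $k\ge12$ and $M\ge C_0k$, there is a pattern with $k$ classes and at most $M$ cells for which every arithmetic circuit computing $\hat\sigma^2$ has at least*
$$\kappa\,M\min\{k,\sqrt M\}^{\,\omega-2}$$
*gates.*

*Proof:* First take the pattern of Lemma 5 with $n\ge2$. Let $M'$ be its number of cells, and let a circuit with $s$ gates compute $\hat\sigma^2$. Write the substitution as $w^*+\Lambda(A,B,C)$ with $\Lambda$ linear.

*Step 1: $s\ge M'/2$.* At $w^*$ we have $n_c=0$ and $D=3mn\ne0$. So the irreducible polynomial $n_c$ does not divide $D$, and $D/(\Pi\Pi')$ has a simple pole along $n_c=0$. The square $(S/\Pi)^2$ has even order there and cannot cancel this pole. Hence $n_c$ divides the reduced denominator of $\hat\sigma^2$, for every $c$. It follows that $\hat\sigma^2$ depends on all $M'$ weights. Each gate reads at most two of them.

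*Step 2: a circuit for $D$.* The polynomial $S$ is the last entry of the vector obtained by applying the matrices $I+w_pE_{c_p}$ to $e_0$ in order. Thus $S$, $\Pi$ and $\Pi'$ need $\mathcal O(M')$ gates. By (3) and Step 1, $D$ has a circuit with $s'=\mathcal O(s)$ gates.

*Step 3: extracting the matrix products.* For a point $w^0$, let $Y(w^0)$ be the part of $D(w^0+\Lambda(A,B,C))$ that has degree one in each of the three groups $A$, $B$, $C$. It is determined by the cubic Taylor part of $D$ at $w^0$.

The circuit has no division by zero on a dense open set of points $w^0$. At such a point Lemma 6 applies. Each product of three linear forms contributes at most six terms of rank one, so $Y(w^0)$ has rank at most $18s'$.

The coefficients of $Y(w^0)$ are polynomials in $w^0$, and (9) gives
$$Y(w^*)=2\sum_{r=1}^m\operatorname{tr}(A_rB_rC_r^{\mathsf T}).$$
Letting $w^0\to w^*$ and applying Schönhage's inequality, we get $mn^\omega\le18s'$. Hence $s=\Omega(mn^\omega)$.

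*Step 4: choice of parameters.* Take
$$n=\min\Big\{\lfloor k/6\rfloor,\ \big\lfloor\sqrt{M/(2C_0)}\big\rfloor\Big\},\qquad m=\big\lfloor M/(2C_0n^2)\big\rfloor.$$
Then $n\ge2$, $m\ge1$, $n=\Omega(\min\{k,\sqrt M\})$ and $mn^2\ge M/(4C_0)$.

Append one cell for each class $6n+1,\dots,k$, in that order. The pattern now has at most $M/2+k\le M$ cells. An appended cell of weight $w$ multiplies $S$ and $\Pi$ by $w$, and it multiplies $D$ and $\Pi\Pi'$ by $w(w-1)$. So $\hat\sigma^2$ is unchanged. Setting the new weights to generic constants turns a circuit for the longer pattern into one for the original pattern. The bound $s=\Omega(mn^2\cdot n^{\omega-2})$ now gives the theorem. □

For a fixed pattern, the algorithm of Theorem 3 is an arithmetic circuit. In the range of Theorem 4, the worst-case circuit size is therefore $M\mu^{\omega-2+o(1)}$ as $\mu\to\infty$. In particular, size $M\mu^{o(1)}$ is attainable if and only if $\omega=2$.

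### C. DATA WITHOUT TIES

Without ties all weights equal 1, and a circuit that knows the pattern can simply output the answer. For such data we give a reduction on the word RAM.

**Theorem 5.** *Let $\gamma\ge0$ and $q_0$ be constants. Suppose that $D\bmod q$ can be computed in time $Nk^\gamma(\log N)^{\mathcal O(1)}$ for all samples without ties and all primes $q$ with $q_0\le q\le N$. Then the triangles of an $n$-vertex graph can be counted in time $n^{2+\gamma}(\log n)^{\mathcal O(1)}$.*

*Proof:* Let $A$ be the adjacency matrix and $\Delta$ the number of triangles. Apply Lemma 5 with $m=1$ to the triples $(A,A,A)$ and $(A,A,-A)$. By (9), the two values of $D$ differ by $4\operatorname{tr}(A^3)=24\Delta$.

Let $q\ge\max\{5,q_0\}$ be prime. Replace each weight by the integer in $\{1,\dots,q\}$ congruent to it modulo $q$, reading $\frac12$ as the inverse of 2. This preserves $D\bmod q$, because $D$ has integer coefficients.

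Next replace each cell of weight $w$ by $w$ observations of its class with distinct consecutive values. This changes no comparison between different classes, so it preserves $D$.

The resulting samples have no ties, with $k=6n$ and $N=\mathcal O(qn^2)$. Every $n_c$ is a positive multiple of $q$, so $n_c\ge2$ and $q\le N$. Two calls to the assumed algorithm give $\Delta\bmod q$.

The primes between $\max\{5,q_0\}$ and a suitable bound $\mathcal O(\log n)$ have product greater than $n^3$. The Chinese remainder theorem then recovers $\Delta$. □

The algorithm of Theorem 3 forms $D$ by ring operations and finitely many fixed rational constants. It can therefore be run modulo every sufficiently large prime, and it meets the hypothesis with $\gamma=\omega-2+\varepsilon$. Any $\gamma<\omega-2$ would improve on the exponent $\omega$ for triangle counting, which comes from matrix multiplication [22] and is the best known.

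## VI. DISCUSSION

### A. COST MODEL AND PRACTICAL USE

The recursion (6) is the method to implement. It uses one $(k+1)\times(k+1)$ table, and its updates only add nonnegative terms. Since $k\le N/2$, its cost is $\mathcal O(N^2)$ for every $k$. In terms of operation bounds, the crossover with the $\mathcal O(2^kN^2)$ method raised in [1] therefore disappears.

Theorem 3 is an asymptotic result. The known algorithms that approach the exponent $9/4$ have very large constants [14]. The proof, however, accepts any matrix multiplication algorithm, and any exponent below 3 gives a sublinear dependence on $k$. We report no timing experiments.

The counts $S$ and $D$ have $\mathcal O(k\log N)$ bits. As with the method of [1], the bit cost of exact evaluation exceeds the operation count by the cost of arithmetic on such numbers.

### B. SCOPE OF THE RESULTS

The lower bounds are worst-case statements about exact computation. Theorem 4 concerns circuits that are valid for all weights. Theorem 5 concerns residues of $D$, and so it covers every algorithm that forms $D$ by ring operations without branching on the intermediate counts. Neither theorem excludes a faster approximation.

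We have used the strict ordering (1) throughout. Versions of the VUS that give fractional credit to ties, and the covariance of two markers measured on the same subjects, are not treated here.

## VII. CONCLUSION

The unbiased estimator of the variance of the $k$-class sample VUS depends on the data only through the class sizes and two counts. After sorting, these counts can be computed with $\mathcal O(kN)$ elementary operations, or with $\mathcal O(k^{\omega-2+\varepsilon}N)$ operations by nested dissection. This replaces the exponential dependence on $k$ in [1] by at most $k^{1/4+\varepsilon}$. Among arithmetic circuits acting on the multiplicities, the exponent $\omega-2$ is optimal in the worst case.
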